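# Adversarial Inference with Fixed Effects Is Efficient

Claude

*Autonomous unpublished manuscript*

Panel data models in economics usually give each individual a parameter of her own. When the panel is short, estimating these fixed effects jointly with the common parameter typically makes maximum likelihood inconsistent (Neyman and Scott 1948). The usual remedy is a transformation or moment condition that removes the effects. It has to be discovered model by model, or computed from the likelihood.

Kaji, Manresa, and Pouliot (2021) study *adversarial estimation*, in which a generator simulates data and a discriminator tries to tell them from real data (Goodfellow et al. 2014). They prove that the method is efficient in parametric models when the discriminator is an oracle. They also find no incidental parameter bias in simulations of a linear panel, where the effects can be differenced out by hand. This suggests a more ambitious question. What happens if nobody knows how to remove the effects, and we let the generator choose all $n$ of them?

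We show that the incidental parameter problem then disappears. With a fixed number of periods, the estimator converges to the sharp identified set. When the parameter is identified and informative moment conditions exist, the discriminator finds them unaided, and the estimator is $\sqrt n$-consistent. As the penalty on a logistic or neural network discriminator is relaxed, the estimator attains the semiparametric efficiency bound, provided that smooth moment functions are dense. We verify this proviso for discrete outcome models that are analytic in the covariates and for Gaussian linear models. With the logistic discriminator, the estimated effects, although individually inconsistent, also deliver a valid bootstrap and efficient average effects.

These results use one regularity condition. We prove that it holds at almost every parameter value in every smooth model, and that where it fails no estimator can be efficient.

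The existing efficiency theory for adversarial estimators concerns finite-dimensional generators (Shen, Chen, and Zhang 2022; Kaji, Manresa, and Pouliot 2023). With unrestricted heterogeneity, consistency goes back to Kiefer and Wolfowitz (1956) and Wolfowitz (1957). Efficiency is known when the effects have a sufficient statistic (van der Vaart 1988; Hahn 1997) and for maximum likelihood in particular mixtures (van der Vaart 1996). The closest general method is the functional differencing of Bonhomme (2012); see also Tsiatis and Ma (2004). It builds moment conditions from the likelihood operator, under rank or regularization conditions. Our estimator never evaluates a likelihood, and we place no condition on the rank or singular values of that operator. Botosaru, Loh, and Muris (2026) use an adversarial criterion to characterize identified sets and conduct inference on them. Our subject is the distribution and efficiency of the point estimator.

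## I. Methodology

Individual $i=1,\dots,n$ has covariates $x_i$, a fixed effect $\alpha_i^0$, and an outcome history
$$Y_i=G(\theta_0,x_i,\alpha_i^0,Z_i),$$
where the $Z_i$ are independent draws from a known distribution. Initial conditions may be part of $x_i$. The parameter $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb R^p$. The effects lie in a compact metric space $\mathcal A$, and $(y,x)$ lies in a compact set $\mathcal Y\times\mathcal X\subset\mathbb R^d$. Unbounded outcomes are first passed through a map such as $\tanh$. In binary choice models one may take $\mathcal A=[-\infty,\infty]$.

### A. *General Case*

Given $\theta$ and $\alpha=(\alpha_1,\dots,\alpha_n)$, the generator simulates $H$ paths per individual, $Y_i^\ell(\theta,\alpha_i)=G(\theta,x_i,\alpha_i,Z_i^\ell)$, holding the draws fixed.

The discriminator uses features $b(y,x)$ in a separable Banach space $\mathbb B$. For $\beta$ in the dual space, its logit is $f_\beta=\langle\beta,b\rangle$ and its output is $D_\beta=1/(1+e^{-f_\beta})$. For a penalty $\lambda>0$, let
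$$
(1)\quad L(\theta,\alpha)=\max_\beta\Big\{\frac1n\sum_i\log\big[2D_\beta(Y_i,x_i)\big]+\frac1{nH}\sum_{i,\ell}\log\big[2-2D_\beta(Y_i^\ell(\theta,\alpha_i),x_i)\big]-\frac\lambda4\|\beta\|^2\Big\}.
$$
The *adversarial fixed effects estimator* $(\hat\theta,\hat\alpha)$ is a measurable minimizer of (1) over $\Theta\times\mathcal A^n$, to within $n^{-2}$.

We also consider an *augmented* estimator, which accommodates degenerate heterogeneity. Here the generator chooses two more vectors $\alpha^+,\alpha^-\in\mathcal A^n$, and
$$\frac{\kappa_n}{2nH}\sum_{i,\ell}\big\{f_\beta(Y_i^\ell(\theta,\alpha_i^+),x_i)-f_\beta(Y_i^\ell(\theta,\alpha_i^-),x_i)\big\},\qquad\kappa_n=n^{-1/4},$$
is subtracted inside the braces of (1). The plain estimator corresponds to $\kappa_n=0$. In either case, the generator's choice defines the measure
$$\tilde\pi=\frac1n\sum_i\big\{\delta_{(x_i,\alpha_i)}+\kappa_n\delta_{(x_i,\alpha_i^+)}-\kappa_n\delta_{(x_i,\alpha_i^-)}\big\},$$
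whose value at the estimator we denote by $\hat\pi$.

### B. *Logistic and Neural Network Cases*

We treat two discriminators, both scaled so that $\|b\|\le1$.

In the *logistic case*, $\mathbb B=\ell^2$ and the coordinates of $b$ form an orthonormal basis of a Sobolev space on $\mathbb R^d$ of order greater than $d/2+1$. The inner problem is a ridge logistic regression.

In the *neural network case*, $\mathbb B$ is the space of continuous functions on the unit sphere of $\mathbb R^{d+1}$, and $b(y,x)$ is the function $w\mapsto\max\{w^T(y,x,1),0\}$. Then $\beta$ is a signed measure. The inner problem trains both layers of a one-hidden-layer network of unrestricted width, and $\|\beta\|$ is the total absolute output weight.

In both cases $b$ is Lipschitz, and every smooth function on $\mathbb R^d$ agrees on $\mathcal Y\times\mathcal X$ with some $f_\beta$ (for networks, see Bach 2017). Hence the mean of $b$ determines a distribution, and convergence of these means implies weak convergence. Neither discriminator uses any knowledge of the model.

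## II. Theory

We treat $(x_i,\alpha_i^0)$ as an arbitrary deterministic array. Its empirical distribution $\pi_n$ converges weakly to some $\pi$ whose $x$-marginal has support $\mathcal X$. Random sampling from $\pi$ is covered by conditioning. The dependence between effects and covariates is unrestricted.

Let $P_{\theta,\pi}$ be the implied law of $(Y,x)$, let $P_0=P_{\theta_0,\pi}$, and write $E$ for expectation under $P_0$. Let $\mu(\theta,x,\alpha)$ be the mean of $b(G(\theta,x,\alpha,Z),x)$ over $Z$.

ASSUMPTION 1: The map $\mu$ and its derivative $\dot\mu$ in $\theta$ are continuous on $\Theta\times\mathcal X\times\mathcal A$. Uniformly in $x$, the expectation of
$$\sup_{\theta,\alpha}\Big\|\frac1H\sum_{\ell=1}^H b\big(G(\theta,x,\alpha,Z^\ell),x\big)-\mu(\theta,x,\alpha)\Big\|$$
is $o(n^{-1/2})$.

The simulator itself may be discontinuous. By standard maximal inequalities, $H/n\to\infty$ suffices for the second requirement in two leading cases. In one, $\mathcal Y$ is finite and the events $\{G=y\}$ form a Vapnik–Chervonenkis class. In the other, $G$ is Lipschitz in a finite-dimensional $(\theta,\alpha)$, with a square-integrable constant that does not depend on $x$.

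### A. *Absence of Incidental Parameter Bias*

Define
$$\mathcal C=\{g:\ \langle g,\mu(\theta_0,x,\alpha)\rangle\text{ does not depend on }\alpha\text{, for any }x\},\qquad\Gamma_\pi=\int\dot\mu(\theta_0,\cdot)\,d\pi,$$
and write $\Gamma=\Gamma_\pi$. Up to functions of $x$, the $f_g$ with $g\in\mathcal C$ are the functional differencing moments that the discriminator can represent. The researcher need not know any of them.

ASSUMPTION 2: (a) $P_{\theta,\bar\pi}=P_0$ implies $\theta=\theta_0$. (b) For every $h\ne0$, some $g\in\mathcal C$ has $\langle g,\Gamma h\rangle\ne0$.

ASSUMPTION 3: If $P_{\theta_0,\bar\pi}=P_0$, then $\langle g,\Gamma_{\bar\pi}\rangle=\langle g,\Gamma\rangle$ for all $g\in\mathcal C$.

These assumptions do not require $\pi$ to be identified. Theorem 3 shows that Assumption 3 is nearly automatic.

Call $\pi$ *dispersed* if
$$(2)\quad\int\Big\{\max_{a\in\mathcal A}\langle g,\mu(\theta_0,x,a)\rangle-\langle g,\mu(\theta_0,x,\alpha)\rangle\Big\}\,d\pi(x,\alpha)$$
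vanishes only for $g\in\mathcal C$. This holds if $\pi$ has full support. It also holds if $\alpha$ has a density given $x$ and $\mathcal A$ is the closure of a connected open set on which $\mu$ is analytic in $\alpha$.

In the logistic case, let $Q=E[bb^T]+\lambda\,\mathrm{Id}$ and let $\Pi$ be the orthogonal projection on $\mathcal C$. Let $R$ be the inverse of $\Pi Q\Pi$ on $\mathcal C$, extended by zero on $\mathcal C^\perp$. Set
$$A_\lambda=\Gamma^TR\Gamma,\qquad\psi_\lambda(y,x)=A_\lambda^{-1}\Gamma^TR\{b(y,x)-\mu(\theta_0,x,\alpha)\},\qquad V_\lambda=E[\psi_\lambda\psi_\lambda^T].$$
By the definition of $\mathcal C$, the function $\psi_\lambda$ does not depend on $\alpha$.

**THEOREM 1:** Fix $\lambda>0$. Suppose that Assumption 1 holds and that the data are generated at $\theta_n=\theta_0+O(n^{-1/2})$.

(a) The estimator $\hat\theta$ and the empirical distribution of $(x_i,\hat\alpha_i)$ jointly converge in probability to the identified set $\{(\theta,\bar\pi):P_{\theta,\bar\pi}=P_0\}$.

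(b) Under Assumptions 2 and 3, $\sqrt n(\hat\theta-\theta_n)=O_p(1)$.

(c) Suppose in addition that $\pi$ is dispersed or that the estimator is augmented. Then, in the logistic case,
$$\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}N(0,V_\lambda),\qquad V_\lambda\le A_\lambda^{-1}.$$
The bootstrap that simulates new data from $(\hat\theta,x_i,\hat\alpha_i)$ estimates this law consistently.

All proofs are in the Appendix.

The intuition is as follows. By changing the effects of about $\sqrt n$ individuals, the generator can move the simulated feature means by order $n^{-1/2}$ in any direction that $\mathcal C$ cannot see. It therefore defeats every discriminator whose expected logit depends on the effects. Only valid moment functions survive, so the game performs functional differencing. The local geometry is that of Chernoff (1954). The limiting estimator combines the surviving moments with ridge weights, as in Carrasco and Florens (2000).

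The penalty matters. Suppose that outcomes are discrete, the $x_i$ are distinct, simulation is exact, and $\lambda=0$. The loss then splits into $n$ terms, each decreasing in one individual's likelihood. Given $\theta$, the generator would choose the maximum likelihood effects.

The matrix $A_\lambda$ is the curvature of the limiting loss, and it increases as $\lambda$ falls. Thus a more accurate discriminator carries a better variance guarantee, provided that $n$ grows first. We now show where this improvement ends.

### B. *Efficiency*

From here on, individuals are sampled at random from $\pi$, and $\theta_n=\theta_0$. We suppose that $\theta\mapsto P_{\theta,\bar\pi}$ is differentiable in quadratic mean at $\theta_0$ for every $\bar\pi$, and write $s$ for the score at $\pi$.

Mixing $\pi$ with $\bar\pi$ produces the nuisance score $dP_{\theta_0,\bar\pi}/dP_0-1$, whenever this exists in $L^2(P_0)$. Let $\mathcal N$ be the space of mean-zero functions orthogonal to all these scores. Its elements have mean zero given $x$. The efficient score $s^*$ is the projection of $s$ on $\mathcal N$. With $I=E[s^*s^{*T}]$, the semiparametric variance bound is $I^{-1}$, and an estimator is *efficient* if it is asymptotically linear with influence function $I^{-1}s^*$ (van der Vaart 1998, Chapter 25).

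ASSUMPTION 4: (a) $I$ is nonsingular. (b) The smooth functions that have mean zero under $(\theta_0,x,\alpha)$ for all $(x,\alpha)$ are dense in $\mathcal N$.

No rate of approximation is required, and $s^*$ need not be smooth. Let $\Delta_n=n^{-1/2}\sum_is^*(Y_i,x_i)$.

**THEOREM 2:** Suppose that Assumption 1 holds.

(a) Let Assumptions 2(a), 3, and 4 hold, and let $\pi$ be dispersed or the estimator augmented. Then, for either discriminator and every $\varepsilon>0$,
$$\lim_{\lambda\to0}\ \limsup_{n\to\infty}\ \Pr\big(|\sqrt n(\hat\theta-\theta_0)-I^{-1}\Delta_n|\ge\varepsilon\big)=0.$$

(b) Fix a probability measure $\omega$ with support $\mathcal X$. There is a deterministic sequence $\lambda_n\to0$, not depending on $(\theta_0,\pi)$, with the following property. For almost every $\theta_0$, the augmented logistic estimator with penalty $\lambda_n$ is efficient at every $\pi$ that satisfies Assumptions 2(a) and 4 and whose $x$-marginal is at least a positive multiple of $\omega$.

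Approaching a bound through ever richer moment conditions is an idea of Chamberlain (1987). Here neither the moments nor their optimal instruments are supplied. In part (b), the effects may be continuous, discrete, or all equal.

It remains to understand Assumption 3.

**THEOREM 3:** Suppose that $\mu$ and $\dot\mu$ are continuous.

(a) There is a set $\mathcal E\subset\Theta$, contained in countably many Lipschitz hypersurfaces, such that Assumption 3 holds for every $\pi$ whenever $\theta_0\notin\mathcal E$. In particular, $\mathcal E$ has measure zero, and it is countable if $p=1$.

(b) Suppose that $I$ is nonsingular and Assumption 3 fails. Then there is a $\bar\pi$ with $P_{\theta_0,\bar\pi}=P_0$ and nonsingular information such that no estimator is efficient at both $(\theta_0,\pi)$ and $(\theta_0,\bar\pi)$.

Part (a) replaces the usual constant rank conditions. It holds for continuous outcomes, and even if the space of moment functions varies discontinuously with $\theta$.

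The exceptional set can be nonempty. In the two-period probit $Y_t=1\{\alpha+\theta(t-1)+\varepsilon_t>0\}$, the function $Y_2-Y_1$ is a valid moment at $\theta=0$. The derivative of its mean is the average normal density at $\alpha$, which the data do not generally identify.

### C. *Average Effects*

Let $\tau(\theta,x,\alpha)$ be a scalar function that is continuous together with its derivative $\dot\tau$ in $\theta$. We estimate $\tau_0=\int\tau(\theta_0,\cdot)\,d\pi$ by $\hat\tau=\int\tau(\hat\theta,\cdot)\,d\hat\pi$. For the plain estimator, this is the average of $\tau(\hat\theta,x_i,\hat\alpha_i)$.

**THEOREM 4:** In the logistic case, let the conditions of Theorem 2(a) hold, and let $\theta_0$ lie outside the exceptional set of Theorem 3(a) for the map $(\mu,\tau)$. Suppose that, for some $u\in\ell^2$, the difference $\tau(\theta_0,x,\alpha)-\langle u,\mu(\theta_0,x,\alpha)\rangle$ does not depend on $\alpha$. Then $\sqrt n(\hat\tau-\tau_0)$ is asymptotically normal with mean zero. As $\lambda\to0$, its asymptotic variance converges to the semiparametric bound for $\tau_0$.

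The condition says that some representable function of the data is unbiased for $\tau$, up to a function of $x$. The estimator does not use that function.

## III. Short Panel Models

Assumption 4(b) is the only hypothesis that concerns the form of the moment functions. It holds in two large classes of models.

**PROPOSITION 1:** Let $\mathcal X$ be a finite union of disjoint rectangles of any dimensions, points included, and let $x$ have a density on each. Assumption 4(b) holds in either of the following cases.

(i) The set $\mathcal Y$ is finite and $P_0(y\mid x)>0$. The outcome probabilities at $\theta_0$ are continuous in $\alpha$ and, for each $\alpha$, real analytic in $x$ inside each rectangle.

(ii) Before being mapped into a bounded set, $Y$ is normal at $\theta_0$ with mean $c(x)+B(x)\alpha$ and nonsingular variance $\Omega(x)$. The functions $c,B,\Omega$ are smooth, $B$ has full column rank, and $\mathcal A$ is a compact Euclidean set with nonempty interior.

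Case (i) includes static and dynamic binary, ordered, and multinomial logit models, with any number of lags and with continuous regressors. For dynamic logits, finding the moment conditions has required substantial model-specific work (Honoré and Weidner 2020; Dano 2023). The same is true of average marginal effects (Aguirregabiria and Carro 2021). The adversarial estimator needs neither derivation.

Moreover, Assumption 2(a) asks only that the model identify $\theta_0$. This is weaker than identification by the moment equalities, because the model also implies inequalities (Dobronyi, Gu, and Kim 2021). The generator enforces those inequalities automatically. In models without informative equalities, Theorem 1(a) still applies.

Case (ii) includes Gaussian random coefficient models and the dynamic panel of Kaji, Manresa, and Pouliot (2021). Their design, in which all effects are equal, is covered by the augmented estimator.

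## IV. Conclusion

Estimating one effect per individual is compatible with efficient inference in short panels, if the effects are chosen to confuse a penalized discriminator. The same procedure applies across models and requires only a simulator.

The results have limits. They concern global solutions of the game and use many simulated paths per individual. Theorem 2(b) gives no explicit rate for $\lambda_n$. Outside the two classes of Proposition 1, Theorem 1 continues to apply, but full efficiency requires checking Assumption 4(b).

## Appendix

We write $\mu(\theta)$ for $\mu(\theta,\cdot,\cdot)$ and $\|\cdot\|_2$ for the norm of $L^2(P_0)$. Let
$$W_n=n^{-1/2}\sum_i\{b(Y_i,x_i)-\mu(\theta_n,x_i,\alpha_i^0)\}.$$
The summands are independent, bounded, and centered, and $W_n$ is tight in $\mathbb B$. In the logistic case, this is because the range of $b$ is compact, so $\sum_{j>J}b_j^2\to0$ uniformly. In the network case, the summands are uniformly Lipschitz in $w$, so Hoeffding's inequality and chaining apply.

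For a choice $(\theta,\tilde\pi)$ of the generator, let $r$ be the mean of the real features minus the $\tilde\pi$-weighted mean of the simulated features. By Assumption 1, uniformly over such choices,
$$(\mathrm{A1})\quad\sqrt n\,r=W_n-\sqrt n\Big\{\int\mu(\theta)\,d\tilde\pi-\int\mu(\theta_n)\,d\pi_n\Big\}+o_p(1).$$

Let $\hat v$ be the value of $\sqrt n\,r$ at the estimator, and let $\hat h=\sqrt n(\hat\theta-\theta_n)$. Define
$$q(g)=Ef_g^2+\lambda\|g\|^2,\qquad\Phi(v)=\sup_g\{2\langle g,v\rangle-q(g)\},\qquad\Phi_{\mathcal C}(v)=\sup_{g\in\mathcal C}\{2\langle g,v\rangle-q(g)\},$$
and $\|v\|_{\mathcal C}=\sup\{\langle g,v\rangle:g\in\mathcal C,\ \|g\|\le1\}$.

Only $\|g\|\le2\|v\|/\lambda$ matters in these suprema. So $\Phi$ and $\Phi_{\mathcal C}$ are convex, and on bounded sets they are Lipschitz for $\|\cdot\|$ and $\|\cdot\|_{\mathcal C}$, respectively. The sublevel sets of $q$ are weak-star compact and $\mathcal C$ is weak-star closed, so the suprema are attained.

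### A. *Two Lemmas*

**LEMMA 1:** We have $\|r\|^2/(1+\lambda)\le4L\le\|r\|^2/\lambda$. Along any random choices with $\sqrt n\,r=O_p(1)$, we have $4nL=\Phi(\sqrt n\,r)+o_p(1)$.

PROOF: Let $\bar P$ be the equally weighted average of the empirical distributions of the real data and of the data simulated at $(\theta,\alpha)$. Since $\log[2/(1+e^{-t})]=t/2-\log\cosh(t/2)$, the inner objective equals
$$\tfrac12\langle\beta,r\rangle-2\int\log\cosh(f_\beta/2)\,d\bar P-\tfrac\lambda4\|\beta\|^2.$$
The two bounds follow from $0\le2\log\cosh(t/2)\le t^2/4$ and $|f_\beta|\le\|\beta\|$.

Put $\beta=g/\sqrt n$. Then $4n$ times the objective is
$$2\langle g,\sqrt n\,r\rangle-\int f_g^2\,d\bar P-\lambda\|g\|^2+O(\|g\|^4/n),$$
and only $\|g\|\le2\sqrt n\|r\|/\lambda=O_p(1)$ matters. Because $r\to0$ and $\kappa_n\to0$, the feature means of both samples converge to $Eb$. Hence $\bar P$ converges weakly to $P_0$ in probability. For bounded $\|g\|$, the functions $f_g^2$ are bounded and equicontinuous, so their integrals converge uniformly. ∎

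**LEMMA 2:** Under Assumption 1, if $\pi$ is dispersed or the estimator is augmented, then
$$4n\inf L\le\inf_h\Phi_{\mathcal C}(W_n-\Gamma h)+o_p(1).$$

PROOF: Let $K$ be the convex cone generated by the vectors $\mu(\theta_0,x,a)-\mu(\theta_0,x,\bar a)$ with $a\in\mathcal A$. Here $(x,\bar a)$ ranges over the support of $\pi$ for the plain estimator, and over $\mathcal X\times\mathcal A$ for the augmented one.

In both cases, $\{g:\langle g,z\rangle\le0\text{ for all }z\in K\}=\mathcal C$. For the plain estimator this is the definition of dispersion, and for the augmented one it is immediate. Since $\Phi$ is continuous and $q$ is convex and weak-star lower semicontinuous, Fenchel duality gives
$$(\mathrm{A2})\quad\inf_{z\in K}\Phi(v-z)=\sup_g\inf_{z\in K}\{2\langle g,v-z\rangle-q(g)\}=\Phi_{\mathcal C}(v).$$

Fix $h$ and $z=\sum_{j=1}^Jt_j\{\mu(\theta_0,x^j,a^j)-\mu(\theta_0,x^j,\bar a^j)\}\in K$. We construct a choice of the generator with $\theta=\theta_n+h/\sqrt n$.

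For the plain estimator, every neighborhood of $(x^j,\bar a^j)$ contains a fraction of the individuals that is bounded away from zero for large $n$. So there are disjoint groups of $\lfloor t_j\sqrt n\rfloor$ individuals whose $(x_i,\alpha_i^0)$ converge uniformly to $(x^j,\bar a^j)$. Give group $j$ the effect $a^j$, and give everyone else the true effect.

For the augmented estimator, keep $\alpha=\alpha^0$. Take disjoint groups of $\lfloor t_j\sqrt n/\kappa_n\rfloor=o(n)$ individuals whose $x_i$ converge uniformly to $x^j$. Set $(\alpha_i^+,\alpha_i^-)=(a^j,\bar a^j)$ in group $j$, and $\alpha_i^+=\alpha_i^-$ elsewhere.

In either case, (A1) gives $\sqrt n\,r=W_n-\Gamma h-z+o_p(1)$. By Lemma 1, for every finite $F\subset\mathbb R^p\times K$,
$$4n\inf L\le\min_{(h,z)\in F}\Phi(W_n-\Gamma h-z)+o_p(1).$$
Let $F$ increase to a dense set. By (A2), the functions $v\mapsto\min_F\Phi(v-\Gamma h-z)$ decrease to $v\mapsto\inf_h\Phi_{\mathcal C}(v-\Gamma h)$. The limit is convex and locally bounded, hence continuous. By Dini's theorem the convergence is uniform on compact sets, and $W_n$ is tight. ∎

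### B. *Proof of Theorem 1*

*Part (a).* At the true values, $\sqrt n\,r=W_n+o_p(1)$. The bounds in Lemma 1 therefore give $\hat v=O_p(1)$. By (A1), $\int\mu(\hat\theta)\,d\hat\pi\to Eb$ in probability. The measure $\hat\pi$ is within $2\kappa_n$ in total variation of the empirical distribution of $(x_i,\hat\alpha_i)$. The map $(\theta,\bar\pi)\mapsto\int\mu(\theta)\,d\bar\pi$ is continuous on a compact set, and it equals $Eb$ exactly on the identified set. The claim follows.

*Part (b).* By part (a) and Assumptions 2(a) and 3, we have $\hat\theta\to\theta_0$ and $\sup_{|h|\le1}\|(\Gamma_{\hat\pi}-\Gamma)h\|_{\mathcal C}\to0$ in probability. The measures $\hat\pi$ and $\pi_n$ have the same $x$-marginal, so
$$\Big\|\int\mu(\theta_0)\,d(\hat\pi-\pi_n)\Big\|_{\mathcal C}=0.$$
Expanding $\mu(\hat\theta)$ and $\mu(\theta_n)$ around $\theta_0$ in (A1) now yields
$$(\mathrm{A3})\quad\|\hat v-(W_n-\Gamma\hat h)\|_{\mathcal C}=o_p(1+|\hat h|).$$
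By Assumption 2(b), $h\mapsto\|\Gamma h\|_{\mathcal C}$ is a norm on $\mathbb R^p$. Since $\hat v$ and $W_n$ are $O_p(1)$, so is $\hat h$.

*Part (c).* For either discriminator, (A3) and the two lemmas give
$$(\mathrm{A4})\quad\Phi_{\mathcal C}(W_n-\Gamma\hat h)+o_p(1)=\Phi_{\mathcal C}(\hat v)\le\Phi(\hat v)\le\inf_h\Phi_{\mathcal C}(W_n-\Gamma h)+o_p(1).$$
All the terms are therefore equal up to $o_p(1)$.

In the logistic case, $\Phi(v)=v^TQ^{-1}v$ and $\Phi_{\mathcal C}(v)=v^TRv$. Since $RQR=R$, their difference is $(v-QRv)^TQ^{-1}(v-QRv)$. The matrix $A_\lambda$ is positive definite by Assumption 2(b). Thus (A3) and (A4) imply
$$(\mathrm{A5})\quad\hat h=A_\lambda^{-1}\Gamma^TRW_n+o_p(1),\qquad\hat v=QR(W_n-\Gamma\hat h)+o_p(1).$$

Continuity of $\mu$ implies weak continuity of the law of $Y$ in $(\theta,x,\alpha)$. So the variance of $A_\lambda^{-1}\Gamma^TRW_n$ converges to $V_\lambda$, and Lindeberg's theorem gives the normal limit. Also, $V_\lambda\le A_\lambda^{-1}\Gamma^TRQR\,\Gamma A_\lambda^{-1}=A_\lambda^{-1}$.

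For the bootstrap, note that the hypotheses and $V_\lambda$ are the same for every $\bar\pi$ with $P_{\theta_0,\bar\pi}=P_0$. Indeed, $Q$ and the integral (2) depend only on $P_0$, and $\Pi\Gamma$ is common by Assumption 3. By a subsequence argument, the limit $N(0,V_\lambda)$ therefore holds uniformly over parameters within $M/\sqrt n$ of $\theta_0$ and arrays whose empirical distributions are within $\varepsilon_n$ of these $\bar\pi$, for any $M$ and any $\varepsilon_n\to0$. By parts (a) and (b), the fitted parameters lie in such a set with arbitrarily high probability. ∎

### C. *Proof of Theorem 2*

For $g\in\mathcal C$, the function $f_g-E[f_g\mid x]$ belongs to $\mathcal N$. Both $s$ and $s^*$ have mean zero given $x$. Hence
$$(\mathrm{A6})\quad\langle g,\Gamma\rangle=E[f_gs]=E[f_gs^*],\qquad g\in\mathcal C.$$
By Assumption 4(b), the closure of $\{f_g:g\in\mathcal C\}$ contains the coordinates of $s^*$. So Assumption 4 implies Assumption 2(b).

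*Part (a).* Let $W$ be the Gaussian limit of $W_n$. Jointly with it, let $\mathbb G(f)$ be the Gaussian limit of $n^{-1/2}\sum_i\{f(Y_i,x_i)-E[f\mid x_i]\}$ for $f\in L^2(P_0)$, and put $\Delta=\mathbb G(s^*)$. For $g\in\mathcal C$, we have $\langle g,W\rangle=\mathbb G(f_g)$.

By (A4), in any weak limit of $(W_n,\Delta_n,\hat h)$, the last coordinate minimizes the convex function
$$\Psi_\lambda(h)=\Phi_{\mathcal C}(W-\Gamma h)=\max_{g\in\mathcal C}\big\{2\langle g,W\rangle-2E[f_g\,h^Ts^*]-Ef_g^2-\lambda\|g\|^2\big\}.$$
It suffices to show that all minimizers of $\Psi_\lambda$ converge in probability to $I^{-1}\Delta$ as $\lambda\to0$.

Let $g_h$ attain the maximum and write $\varphi_h=f_{g_h}$. This function is unique in $L^2(P_0)$, and $-2E[\varphi_hs^*]$ is a subgradient of $\Psi_\lambda$ at $h$. Consider the random linear functional
$$T_\lambda(e)=\mathbb G(e)-E[e\,h^Ts^*]-E[e\,\varphi_h],\qquad e\in L^2(P_0).$$

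First, $T_\lambda$ is bounded uniformly in $\lambda$. By strong concavity, adding $2E[f_gk]$ to the objective moves the maximizing function by at most $\|k\|_2$. Thus $\|\varphi_h-\varphi_0\|_2\le\|h^Ts^*\|_2$. For the same reason, $E[e\varphi_0]$ is a $\|e\|_2$-Lipschitz function of $\mathbb G$ along Cameron–Martin shifts. It is odd in $\mathbb G$, because $\mathcal C$ is a linear space. So it has mean zero, and the Gaussian Poincaré inequality bounds its variance by $\|e\|_2^2$ (Bogachev 1998, Chapter 5). The root mean square of $T_\lambda(e)$ is therefore at most $2(1+\|h^Ts^*\|_2)\|e\|_2$.

Second, $T_\lambda(f_u)\to0$ for $u\in\mathcal C$. Perturbing $g_h$ in the directions $\pm u$ gives $|T_\lambda(f_u)|\le\lambda\|g_h\|\|u\|$. Rescaling $g_h$ gives $\Psi_\lambda(h)=q(g_h)$. Hence
$$(\lambda\|g_h\|)^2\le\lambda\Psi_\lambda(h)=\max_{g\in\mathcal C}\big\{2\langle g,W-\Gamma h\rangle-\|g\|^2-\lambda^{-1}Ef_g^2\big\}.$$
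The maximizers on the right are bounded. As $\lambda\to0$, each of their weak-star limit points $g$ has $Ef_g^2=0$. Such a $g$ annihilates $\Gamma$ by (A6). It also annihilates $W$, which, like $W_n$, lies almost surely in the closed span of the values of $b$ on the support of $P_0$. So the right side tends to zero.

Together, these two facts give $T_\lambda(s^*)\to0$ in probability. The subgradient at each $h$ therefore converges to $2(Ih-\Delta)$. By convexity, $\Psi_\lambda(h)-\Psi_\lambda(0)$ lies between the left and right Riemann sums of subgradients along $[0,h]$. It thus converges in probability to $h^TIh-2h^T\Delta$. Pointwise convergence of convex functions to a strictly convex quadratic implies convergence of all their minimizers.

*Part (b).* In the logistic case, (A6) gives
$$h^TA_\lambda h=h^TIh-\min_{g\in\mathcal C}\big\{\|f_g-h^Ts^*\|_2^2+\lambda\|g\|^2\big\},$$
with minimizer $g=R\Gamma h$. Under Assumption 4, the minimum tends to zero with $\lambda$. Consequently,
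$$(\mathrm{A7})\quad A_\lambda\to I,\qquad\psi_\lambda\to I^{-1}s^*\ \text{ in }L^2(P_0).$$

For each interior $\theta_0$, let $S_k(\theta_0)$ be the set of $\pi$ satisfying three conditions:

1. The $x$-marginal of $\pi$ is at least $\omega/k$.
2. $\|\Gamma_\pi h\|_{\mathcal C}\ge|h|/k$ for all $h$.
3. $\|\int\mu(\theta)\,d\bar\pi-\int\mu(\theta_0)\,d\pi\|\ge|\theta-\theta_0|/k$ for all $\theta$ and all $\bar\pi$ with the same $x$-marginal as $\pi$.

Condition 3 is closed in $(\theta_0,\pi)$. Indeed, if $\pi^j\to\pi$, coupling the $x$-marginals approximates any admissible $\bar\pi$ by measures with the $x$-marginals of the $\pi^j$. Hence $S_k(\theta_0)$ is compact.

Let $\theta_0\notin\mathcal E$, where $\mathcal E$ is the set of Theorem 3(a). Every $\pi$ in the statement belongs to $S_k(\theta_0)$ for large $k$. Only condition 3 needs proof. If it failed for all $k$, the violating $(\theta^k,\bar\pi^k)$ would approach the identified set. The expansion behind (A3) would then give $\|\Gamma(\theta^k-\theta_0)\|_{\mathcal C}=o(|\theta^k-\theta_0|)$, contradicting Assumption 2(b).

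With $\lambda=1/k$, let $e_{n,k}(\theta_0)$ be the supremum over $\pi\in S_k(\theta_0)$ of the expectation of
$$\min\Big\{1,\ \Big|\sqrt n(\hat\theta-\theta_0)-n^{-1/2}\sum_i\psi_\lambda(Y_i,x_i)\Big|\Big\}.$$
We set it to zero if $S_k(\theta_0)$ is empty. Expansion (A5) holds for arbitrary convergent arrays, and hence under sampling from any convergent sequence in $S_k(\theta_0)$. The coefficient $A_\lambda^{-1}\Gamma^TR$ is continuous in $\pi$. By compactness, $e_{n,k}(\theta_0)\to0$ as $n\to\infty$ for every $\theta_0\notin\mathcal E$.

The function $e_{n,k}$ is Lebesgue measurable. To see this, let $z_j$ run over the differences $\mu(\theta_0,x,a)-\mu(\theta_0,x,\bar a)$ at a countable dense set of arguments. Then $\Pi$ is the strong limit of $(\mathrm{Id}+t\sum_j2^{-j}z_jz_j^T)^{-1}$ as $t\to\infty$, so it is Borel in $\theta_0$. Thus $e_{n,k}$ is the supremum of a Borel function over the sections of a Borel set.

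Choose increasing $N_k$ such that $\{\theta_0:\sup_{n\ge N_k}e_{n,k}(\theta_0)>1/k\}$ has measure at most $2^{-k}$. Set $\lambda_n=1/k$ for $N_k\le n<N_{k+1}$. By the Borel–Cantelli lemma, $e_{n,1/\lambda_n}(\theta_0)\to0$ for almost every $\theta_0$. Now apply (A7). ∎

### D. *Proof of Theorem 3*

*Part (a).* Write $\mathcal C_\theta$ for the space $\mathcal C$ defined at $\theta$. Let $\mathcal E$ consist of those $\theta$ for which there are $g_\theta\in\mathcal C_\theta$ and a signed measure $\nu_\theta$, of total variation one and zero $x$-marginal, such that
$$\int\mu(\theta)\,d\nu_\theta=0,\qquad d_\theta:=\int\langle g_\theta,\dot\mu(\theta)\rangle\,d\nu_\theta\ne0.$$
If Assumption 3 fails, a multiple of $\bar\pi-\pi$ shows that $\theta_0\in\mathcal E$.

The function $F_\theta=\langle g_\theta,\dot\mu\rangle$ belongs to the separable space $C(\Theta\times\mathcal X\times\mathcal A;\mathbb R^p)$. So $\mathcal E$ is a countable union of pieces, each associated with a vector $d\ne0$, a function $F$, and a ball containing the piece, such that:

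- $|d_\theta-d|\le|d|/8$ and $\|F_\theta-F\|_\infty\le|d|/8$ for every $\theta$ in the piece;
- $F$ varies by at most $|d|/8$ as its first argument moves within the ball.

Take $\theta$ and $\eta$ in one piece, and consider
$$t\mapsto\int\langle g_\eta,\mu(t)\rangle\,d\nu_\theta.$$
This function vanishes at $t=\theta$ by the choice of $\nu_\theta$. It vanishes at $t=\eta$ because the integrand then depends only on $x$. On the segment between the two points, its gradient is within $|d|/2$ of $d$. The mean value theorem gives
$$|d^T(\eta-\theta)|\le\tfrac12|d|\,|\eta-\theta|.$$
Hence the piece lies on a Lipschitz graph over $d^\perp$. If $p=1$, it has at most one point.

*Part (b).* Let $\bar\pi$ violate Assumption 3. The space $\mathcal N$ is the same at $\pi$ and $\bar\pi$, and the score is affine along the segment joining them. Moving $\bar\pi$ toward $\pi$, we may assume that its information $\bar I$ is nonsingular. By (A6), its efficient score $\bar s^*$ differs from $s^*$.

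The data have the same law at the two points. An estimator efficient at both would therefore force $I^{-1}s^*=\bar I^{-1}\bar s^*$. Taking variances gives $I=\bar I$, and then $s^*=\bar s^*$, a contradiction. ∎

### E. *Proof of Theorem 4*

Let $\rho=\tau-\langle u,\mu\rangle$, which depends only on $x$ at $\theta_0$. If $P_{\theta_0,\bar\pi}=P_0$, then $\bar\pi-\pi$ annihilates both $\mu(\theta_0)$ and $\tau(\theta_0)$. The proof of Theorem 3(a) applies to the map $(\mu,\tau)$. Using the coefficient $(-u,1)$, we obtain $\int\dot\rho(\theta_0)\,d(\bar\pi-\pi)=0$. By Theorem 1(a) and (b),
$$\sqrt n\Big\{\int\rho(\hat\theta)\,d\hat\pi-\int\rho(\theta_0)\,d\pi_n\Big\}=\hat h^T\!\int\dot\rho(\theta_0)\,d\pi+o_p(1).$$
By (A1), the corresponding expression for $\langle u,\mu\rangle$ is $\langle u,W_n-\hat v\rangle+o_p(1)$.

Add the two, substitute (A5), and add $\sqrt n\int\tau(\theta_0)\,d(\pi_n-\pi)$. With $u_\lambda=u-RQu$, this shows that $\hat\tau$ has influence function
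$$\chi_\lambda=f_{u_\lambda}+\{\tau(\theta_0)-\langle u_\lambda,\mu(\theta_0)\rangle\}-\tau_0+\Big\{\int\dot\tau(\theta_0)\,d\pi-E[f_{u_\lambda}s]\Big\}^T\psi_\lambda.$$
The first term in braces depends only on $x$, since $RQu\in\mathcal C$. Asymptotic normality follows.

The mean of $\chi_\lambda$ under $(\theta_0,x,\alpha)$ is $\tau(\theta_0,x,\alpha)-\tau_0$, and $E[\chi_\lambda s]=\int\dot\tau(\theta_0)\,d\pi$. So $\chi_\lambda$ is a gradient of the average effect.

The vector $u_\lambda$ minimizes $q$ over $u+\mathcal C$. As $\lambda\to0$, $f_{u_\lambda}$ therefore converges in $L^2(P_0)$ to the residual from projecting $f_u$ on the closure of $\{f_g:g\in\mathcal C\}$. By Assumption 4(b), this residual is orthogonal to $\mathcal N$. The first term in braces equals $E[\tau(\theta_0)\mid x]-E[f_{u_\lambda}\mid x]$, so it also converges, and it too is orthogonal to $\mathcal N$. By (A7), the last term converges to a linear combination of the coordinates of $s^*$.

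The limit of $\chi_\lambda$ is thus a gradient in the closed span of $s$ and the nuisance scores. It is the efficient influence function. ∎

### F. *Proof of Proposition 1*

Let $\phi\in\mathcal N$. Consider distributions $\bar\pi$ that reweight $x$ by a bounded density and set $\alpha=a$. In case (i), their likelihood ratios are square integrable if the weight is supported where $\min_yP_0(y\mid x)$ is bounded away from zero. In case (ii), the conditional likelihood ratios are bounded in $L^2$ uniformly in $(x,a)$, by compactness and Jensen's inequality.

Hence, for almost every $x$, the function $\phi(\cdot,x)$ has mean zero under $(\theta_0,x,a)$. This holds first for a countable dense set of $a$, and then for all $a$ by continuity.

*Case (i).* Inside a rectangle, let $J$ be the largest dimension of the span of the probability vectors indexed by $a$. Some $J\times J$ minor is analytic and not identically zero. It is therefore nonzero on an open set $O$ of full measure. On $O$, the projection on the orthogonal complement of that span is smooth in $x$, and it fixes $\phi(\cdot,x)$ for almost every $x$.

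Multiplying $\phi$ by indicators of sets of $x$, we may assume that it is bounded. Approximate it boundedly and almost everywhere by smooth functions compactly supported in $O$, and apply the projection. The results are smooth moment functions that converge to $\phi$.

*Case (ii).* Let $S$ be the generalized least squares estimate of $\alpha$ from $Y$. Let $U$ be standardized residual contrasts, chosen smoothly in $x$. Under every $\alpha$, the vector $U$ is standard normal and independent of $(S,x)$. Since $\mathcal A$ has nonempty interior, $S$ is complete, and so $E[\phi\mid S,x]=0$.

Every such $\phi$ is an $L^2$ limit of sums of products $k_1(S,x)k_2(U)$, with $k_1,k_2$ smooth and compactly supported and $Ek_2(U)=0$. These products are smooth moment functions. ∎
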